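# Inverse Alignment over Logarithmic Alphabets Needs Nearly Quadratic Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scoring parameters for sequence alignment can be learned from example alignments by linear programming. The program of Kececioglu and Kim has exponentially many inequalities. Adding a variable for each entry of the dynamic programming table reduces the count to $O(kn^2)$, plus bounds on the parameters, for $k$ examples on strings of length $n$. We ask whether a better choice of auxiliary variables can reduce it further.

We prove, with no complexity assumption, that over a slowly growing alphabet it essentially cannot. For every $\eta>0$ and polynomially bounded $k$, there are examples over $O(\log n)$ letters for which every linear program that describes the feasible parameters has $\Omega((kn^2)^{1-\eta})$ inequalities. Over $O(n^\eta)$ letters the bound is $\Omega(kn^2)$, which is *tight*. These results hold for global alignment with affine gap penalties, and cover inverse optimal alignment, near-optimal alignment, and unique-optimal alignment with a small margin. We also show that over a *fixed* alphabet, whose size depends on $\eta$, any min-plus recurrence that realigns a given pair of strings under arbitrary scores needs $\Omega(n^{2-\eta})$ operations in the worst case, even if it is designed for those strings.

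**Keywords:** Inverse parametric alignment, affine gap penalties, linear programming, extension complexity, nonnegative rank, dynamic programming.

## 1 Introduction

An alignment program is only as good as its substitution scores and gap penalties. *Inverse alignment* chooses these parameters so that a given collection of trusted alignments becomes optimal. Kececioglu and Kim [13] solved this problem in polynomial time with a linear program that has one inequality for every rival alignment. The program describes the whole region of feasible parameters, so any linear objective can be used to select among them. It is too large to write down, and they generate its inequalities as needed by repeatedly realigning the example strings.

Two improvements suggest themselves. One is to describe the same region by a small linear program with auxiliary variables. The other is to preprocess the strings, which never change, so that each realignment is faster. Both look plausible when the alphabet is small, since all $n^2$ entries of the dynamic programming table then depend on just a few numbers.

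We give unconditional limits on both. A single example on strings of length $n$ over $O(\log n)$ letters, whose feasible region has dimension only $O(\log^2 n)$, can force every linear program for that region to have $\Omega(n^{2-\eta})$ inequalities. The bound extends to polynomially many examples, and over $O(n^\eta)$ letters it matches the upper bound within a constant factor. Over an alphabet whose size depends only on $\eta$, realignment by a min-plus recurrence can require $\Omega(n^{2-\eta})$ operations. In both results, unlimited computation may be spent on building the program or recurrence from the strings.

**Related Work.** Eppstein [7] studied inverse parametric optimization for spanning trees, paths and matchings. Kitaoka [14] recently bounded the iterations that subgradient methods need for inverse integer programming. Pachter and Sturmfels [17], Elizalde and Woods [6], and Vinzant [21] bounded the number of optimal solutions and inference functions in parametric alignment. Such counts do not give lower bounds once auxiliary variables are allowed, since projection can increase the number of vertices or facets exponentially over the number of inequalities.

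For alignment itself, Wong and Chandra [22] proved a quadratic lower bound for algorithms that only test letters of an unbounded alphabet for equality. Backurs and Indyk [1] proved a nearly quadratic bound under the Strong Exponential Time Hypothesis, and we borrow their idea of listing gadgets in two strings so that every pair of gadgets can meet. In both results the strings are the input. Neither applies when the strings are known in advance and only the scores vary.

Our method starts from the factorization theorem of Yannakakis [23], and from the unique-disjointness matrix that Fiorini et al. [8] used for the correlation polytope and Braun et al. [3] shifted to handle approximation. The bound of Kaibel and Weltge [12] for that matrix would give exponent $2\log_2 1.5\approx1.17$ in our construction. Gajarský, Hliněný and Tiwary [9] ruled out formulations of fixed-parameter size for related polytopes. Closest in spirit are the polytopes of Kwan, Sauermann and Zhao [15], which have at most $N$ facets and dimension $N^{o(1)}$, and need $N^{1-o(1)}$ inequalities.

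To reach logarithmic alphabets, and constant-factor tightness for larger ones, we prove a rank bound for a version of lopsided disjointness [18] that loses only a constant factor per coordinate. The proof follows the information-theoretic approach of Braverman and Moitra [5] and Braun and Pokutta [4], with a conditioning scheme of Barak et al. [2]. Our bound on recurrences adapts the gate elimination of Schnorr [19]. Related ideas appear in Jukna [11], and in Valerdi [20], who used neighborly polytopes to bound depth.

**Overview.** Section 2 defines the feasible regions and recalls the quadratic upper bound. Section 3 connects the size of a linear program to nonnegative rank and builds the strings. Section 4 proves the rank bound, and Section 5 applies it to all three variations of inverse alignment. Section 6 treats realignment over a fixed alphabet.

## 2 Feasible Regions and Their Formulations

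We consider global alignment of two strings, where the score is minimized. An alignment is a sequence of columns, each a substitution (possibly an identity), an insertion, or a deletion. A *gap* is a maximal run of insertions or a maximal run of deletions. The score of an alignment $\mathcal B$ is

$$f_x(\mathcal B)\;:=\;\sum_{\{a,b\}}h_{ab}(\mathcal B)\,\sigma_{ab}\;+\;g(\mathcal B)\,\gamma\;+\;\ell(\mathcal B)\,\lambda ,$$

where $h_{ab}$ counts substitutions between $a$ and $b$, $g$ counts gaps, and $\ell$ is their total length. The vector $x$ holds all $p$ parameters $\sigma_{ab},\gamma,\lambda$. The *alignment polytope* of two strings is the convex hull of the count vectors $(h,g,\ell)$ of their alignments. Logarithms are base 2 unless another base is shown.

As in [13], we scale the parameters into the unit box.

**Definition 1 (Feasible Regions).** Let $\mathcal A_1,\dots,\mathcal A_k$ be example alignments. A *rival* of $\mathcal A_i$ is any other alignment of its strings. For real $\delta$ and $\epsilon\ge0$, let

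$$R(\delta):=\{x\in[0,1]^p:\ f_x(\mathcal B)\ge f_x(\mathcal A_i)+\delta\ \text{ for all } i \text{ and all rivals }\mathcal B\text{ of }\mathcal A_i\},$$

$$N(\epsilon):=\{x\in[0,1]^p:\ (1+\epsilon)f_x(\mathcal B)\ge f_x(\mathcal A_i)\ \text{ for all } i \text{ and all rivals }\mathcal B\text{ of }\mathcal A_i\}.\qquad\square$$

The optimal, unique-optimal and near-optimal problems of [13] have regions $R(0)$, $R(\delta)$ with $\delta>0$, and $N(\epsilon)$. A negative $\delta$ permits an additive error.

**Definition 2 (Formulation).** A *formulation* of a polyhedron $\mathcal P$ is a system of linear equations and inequalities in variables $(x,y)$ whose solution set projects onto $\mathcal P$ when $y$ is dropped. Its *size* is its number of inequalities. □

The coefficients may be arbitrary reals, and variables and equations are not counted. Any system that gives the correct optimum over $\mathcal P$ for every linear objective in $x$ is a formulation. The following upper bound is an instance of a standard technique [16].

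**Proposition 1 (Quadratic Formulations).** *For $k$ examples on strings of length at most $n$, the regions $R(\delta)$ and $N(\epsilon)$ have formulations of size $O(kn^2+p)$.*

*Proof.* The alignments of two strings are the source-to-sink paths in an acyclic graph with $O(n^2)$ edges, whose vertices record two prefix lengths and the type of the last column [10]. Each edge has a cost $c_{uv}(x)$ that is linear in $x$. Add a bit to each vertex that records whether the path has left the example, and require this bit to be set at the sink. The paths are now the rivals.

Every rival scores at least $t$ if and only if there are potentials $y$ with $y_{\rm source}=0$, with $y_v\le y_u+c_{uv}(x)$ on all edges, and with $y_{\rm sink}\ge t$. For each example take $t=f_x(\mathcal A_i)+\delta$ or $t=f_x(\mathcal A_i)/(1+\epsilon)$. □

## 3 Reduction to Nonnegative Rank

The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it.

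**Lemma 1 (Factorization [23]).** *Suppose $\mathcal P$ has a formulation of size $r$. For any points $x_j\in\mathcal P$, and any affine functions $\phi_i$ that are nonnegative on $\mathcal P$, the matrix $\bigl(\phi_i(x_j)\bigr)$ has nonnegative rank at most $r+1$.*

*Proof.* By Farkas' lemma, on the solutions of the formulation each $\phi_i$ equals a nonnegative constant plus a nonnegative combination of the $r$ slacks. Evaluate this identity at a solution $(x_j,y_j)$ for each $j$. □

**Strings of Blocks.** To control this matrix, we build strings in which any block of one can be aligned with any block of the other. Let $U_1,\dots,U_s$ and $V_1,\dots,V_t$ be *blocks*, that is, strings of a common length $L\ge1$ over an alphabet $\Gamma$. With a new spacer letter $\circ$, two brackets, and a marker $\#$, form

$$A:=\circ\,\langle U_1\rangle\circ\langle U_2\rangle\circ\cdots\circ\langle U_s\rangle\circ\#,\qquad B:=\#\circ\langle V_1\rangle\circ\langle V_2\rangle\circ\cdots\circ\langle V_t\rangle\,\circ .$$

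We write $B$ in a disjoint copy of the alphabet. There are then $2|\Gamma|+8$ letters, and each ordered pair $(a,b)$, with $a$ read in $A$ and $b$ in $B$, has its own parameter. The example $\mathcal A$ is the unique alignment that has a column $(\#,\#)$.

Given *weights* $\omega:\Gamma\times\Gamma\to[-1/L,1/L]$ and a number $\theta\ge-4$, extend $\omega$ as follows. Two opening brackets have weight $-2$, as do two closing brackets. The pair $(\#,\#)$ has weight $\theta$. Every other pair that involves a new letter is *forbidden*, and has weight 4.

Let $x(\omega,\theta)$ be the parameter vector with $\gamma=\lambda=2$ and $\sigma_{ab}=4+\omega(a,b)$. Substitutions within one copy of the alphabet never occur, and we give them score 0. All parameters lie between 0 and $\max\{8,4+\theta\}$. Write $\omega(U_i,V_j)$ for the total weight of aligning two blocks letter by letter, and put $\kappa:=2(|A|+|B|)+4$.

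**Lemma 2 (Block Strings).** *There are rivals $\mathcal B_{ij}$, independent of $\omega$ and $\theta$, such that under $x=x(\omega,\theta)$,*

$$f_x(\mathcal A)=\kappa+\theta\qquad\text{and}\qquad f_x(\mathcal B_{ij})=\kappa+\omega(U_i,V_j).$$

*Moreover every rival $\mathcal B$ satisfies*

$$f_x(\mathcal B)\;\ge\;\kappa+\sum_{i,j}\min\{0,\ \omega(U_i,V_j)\}.\tag{1}$$

*Proof.* Since $\ell+2\sum h_{ab}=|A|+|B|$, the score of any alignment is $2(|A|+|B|)$, plus 2 per gap, plus the weights of its substitutions. The example has two gaps and one substitution. Let $\mathcal B_{ij}$ align $\langle U_i\rangle$ with $\langle V_j\rangle$ letter by letter, and place all other letters in four gaps. This gives the two equalities.

Now take any rival. It has no column $(\#,\#)$. Splitting a forbidden substitution into a deletion and an insertion removes weight 4 and adds at most two gaps, so we may assume there are no forbidden substitutions. Every spacer and marker then lies in a gap.

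Call a maximal sequence of consecutive substitution columns a *run*, and a maximal sequence of other columns a *stretch*. A run lies within one bracketed block of each string. The alignment begins and ends with a stretch that contains letters of both strings, and hence at least two gaps. Because of the spacers, a column of opening brackets is directly preceded by such a stretch, and a column of closing brackets is directly followed by one.

Charge half the gap cost of each stretch to each of its two sides. The two ends of the alignment together receive at least 4, which completes $\kappa$. Each side of a run receives at least 1, and at least 2 if it has the bracket column for that side.

A run with both bracket columns aligns some $U_i$ with $V_j$, and its charge plus weight is at least $\omega(U_i,V_j)$. For a run with one bracket column this total is at least $3-2-1=0$. For a run with none it is at least $2-1$. Different runs of the first kind use different pairs $(i,j)$, so (1) follows. □

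## 4 Bounding the Nonnegative Rank

The rows of our matrix will be pairs of blocks. We need its nonnegative rank to be close to the number of rows, even though its entries come from few parameters.

Fix integers $q\ge2$ and $1\le q_1,\dots,q_m\le q$. Let $Z_i:=\{0,\dots,q_i-1\}$ and $Z:=Z_1\times\dots\times Z_m$. A *probe* is a list $S=(S_1,\dots,S_m)$ of subsets $S_i\subseteq Z_i$. For $z\in Z$, let $\mathrm{hit}(z,S)$ be the number of $i$ with $z_i\in S_i$. Put $\rho:=1/(40\log q)$.

**Theorem 1 (Rank of Hit Matrices).** *Let $M$ have a row for each $z\in Z$, a column for each probe $S$, and entries in $[0,K]$. Suppose $M(z,S)=1$ when $\mathrm{hit}(z,S)=0$, and $M(z,S)\le\rho$ when $\mathrm{hit}(z,S)=1$. Then the nonnegative rank of $M$ is at least $|Z|/(16^mK)$.*

The rest of this section proves the theorem. Suppose $M(z,S)=\sum_{w=1}^rP_w(z)Q_w(S)$ with nonnegative factors. Draw $(z,S)$ uniformly from the pairs with no hit. Since $M(z,S)=1$, we can then draw an index $W$ that equals $w$ with probability $P_w(z)Q_w(S)$.

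The pairs $(z_i,S_i)$ are independent, and each is uniform on $q_i2^{q_i-1}$ values. Writing $H$ for entropy and $I$ for mutual information, we have $H(W)\ge H(z,S)-H(z,S\mid W)$, and so

$$\log r\;\ge\;\log|Z|+\sum_i(q_i-1)-I(z;S\mid W)-H(z\mid S,W)-H(S\mid z,W).\tag{2}$$

**The Mutual Information.** For each $w$ of positive probability, let $\nu_w$ be the product distribution on *all* pairs that is proportional to $P_w(z)Q_w(S)$. Let $\pi_w$ be its probability of no hit. Given $W=w$, the law of $(z,S)$ is $\nu_w$ conditioned on no hit. Mutual information is at most the divergence from any product distribution, so $I(z;S\mid W=w)\le\log(1/\pi_w)$.

Let $n_0$ be the number of pairs with no hit, which is a $2^{-m}$ fraction of all pairs. Then $\Pr[W=w]=\pi_w\sum_{z,S}P_w(z)Q_w(S)/n_0$. Hence $\mathbb E[1/\pi_W]\le\sum_{z,S}M(z,S)/n_0\le2^mK$, and Jensen's inequality gives

$$I(z;S\mid W)\;\le\;m+\log K.\tag{3}$$

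**Isolating a Coordinate.** Let $D_i:=(z_{<i},S_{>i})$. Apply the chain rule to $z$ from left to right and to $S$ from right to left, and drop some conditioning. This gives

$$H(z\mid S,W)+H(S\mid z,W)\;\le\;\sum_i\bigl(H(z_i\mid D_i,W)+H(S_i\mid D_i,W)\bigr).\tag{4}$$

We show that term $i$ is at most $q_i+2$.

Fix $i$ and condition on a value of $D_i$. The three objects $(z_i,S_i)$, $z_{>i}$ and $S_{<i}$ are then independent. For every $a\in Z_i$ and $T\subseteq Z_i$, define

$$F_w(a):=\mathbb E\,P_w(z_{<i},a,z_{>i}),\qquad G_w(T):=\mathbb E\,Q_w(S_{<i},T,S_{>i}).$$

By independence, $\sum_wF_w(a)G_w(T)$ is an average of entries of $M$ that have no hit outside coordinate $i$. It therefore equals 1 if $a\notin T$, and is at most $\rho$ if $a\in T$. Also, the law of $(z_i,S_i,W)$ is proportional to $F_w(a)G_w(T)$ on the triples $(a,T,w)$ with $a\notin T$.

For $w$ of positive probability, put

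$$\tau_w:=\frac{\sum_{(a,T):\,a\in T}F_w(a)G_w(T)}{\sum_{(a,T):\,a\notin T}F_w(a)G_w(T)}.$$

The probability of $w$ is the denominator divided by $q_i2^{q_i-1}$. The numerators sum to at most $\rho\,q_i2^{q_i-1}$. Thus $\mathbb E\,\tau_W\le\rho$.

**The Entropy of One Coordinate.** Condition further on $W=w$, drop the subscript, and scale $F$ and $G$ so that each sums to 1. The pairs with $a\notin T$ have total mass $1/(1+\tau)$ under $F\times G$. Therefore

$$\Pr[z_i=a]\le(1+\tau)F(a),\qquad\Pr[S_i=T]\le(1+\tau)G(T).$$

Let $\alpha(a):=\Pr[a\in S_i]$. Multiplying these bounds and summing over the pairs with $a\in T$ gives $\mathbb E\,\alpha(z_i)\le\tau(1+\tau)$. Since also $\alpha\le1$, we have $\mathbb E\,\alpha(z_i)\le2\tau$.

Call $a$ *rare* if $\alpha(a)\le1/10$, and let $t$ be the number of rare values. By Markov's inequality, $z_i$ fails to be rare with probability at most $20\tau$. So

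$$H(z_i)\;\le\;1+\log\max\{t,1\}+20\tau\log q .$$

Each of the $q_i$ membership bits of $S_i$ has entropy at most 1, and the bit of a rare value has entropy less than $1/2$. So $H(S_i)\le q_i-t/2$. Since $\log\max\{t,1\}\le(t+1)/2$,

$$H(z_i)+H(S_i)\;\le\;q_i+\tfrac32+20\tau\log q .$$

Averaging over $W$ and $D_i$ bounds term $i$ of (4) by $q_i+\frac32+20\rho\log q=q_i+2$. With (2) and (3), this gives $\log r\ge\log|Z|-4m-\log K$. □

## 5 Application to Inverse Alignment

We now combine the two preceding sections to obtain our main result.

**Theorem 2 (Size of Formulations).** *Let $q\ge2$ and $k,n\ge1$ be integers. Put*

$$m:=\lfloor\log_q(kn^2)\rfloor+3,\qquad\delta_0:=\frac1{640\,m^2\log q},$$

*and assume $n\ge2m^2$. There is a collection of at most $k$ examples, on strings of length at most $n$ over an alphabet of $2mq^2+8$ letters, for which every formulation of any of the following has size at least $kn^2/2^{9m}-1$:*

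*(a) a polyhedron $\mathcal P$ with $R(\delta_0)\subseteq\mathcal P\subseteq R(-\delta_0)$, and in particular $R(\delta)$ for $0\le\delta\le\delta_0$;*

*(b) the region $N(\epsilon)$, for any $\epsilon\ge0$;*

*(c) when $k=1$, the alignment polytope of the two strings.*

Part (a) shows that a small additive tolerance does not help. Two choices of $q$ give the bounds stated in the introduction.

**Corollary 1 (Small Alphabets).** *Fix $0<\eta\le1$ and $c\ge0$. For large $n$ and $1\le k\le n^c$, the lower bound of Theorem 2 can be taken to be*

- *$\Omega((kn^2)^{1-\eta})$ over $O(\log n)$ letters, with $\delta_0=\Omega(1/\log^2n)$; or*
- *$\Omega(kn^2)$ over $O(n^\eta)$ letters, with $\delta_0=\Omega(1/\log n)$.*

*Proof.* With $q=2^{\lceil9/\eta\rceil}$ we have $m=O(\log n)$ and $2^{9m}\le2^{27}(kn^2)^\eta$. With $q=\lceil n^{\eta/2}\rceil$ we have $m=O(1)$. □

In the second case $p=O(n^2)$, so Proposition 1 is optimal within a constant factor. We now prove Theorem 2.

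**The Examples.** For any real $X\ge1$, there are $\lfloor\log_qX\rfloor+1$ integers between 1 and $q$ whose product lies in $[X/2,X]$. Take all but the last to be $q$, and round the last down. Apply this once with $X=k$, and twice with $X=n/(2m^2)$. We obtain three groups with at most $m$ integers in all. Pad the first group with ones so there are exactly $m$, and use these as $q_1,\dots,q_m$. Then

$$|Z|\;\ge\;\frac{kn^2}{32m^4}.\tag{5}$$

Write $z\in Z$ as $(c,a,b)$ according to the three groups. Then $z=u+v$, where $u=(c,a,0)$ and $v=(0,0,b)$.

Let $\Gamma:=\{1,\dots,m\}\times\{0,\dots,q-1\}^2$ and $L:=m^2$. Index the positions of a block by the pairs $(i,j)\in\{1,\dots,m\}^2$. At position $(i,j)$, block $U(u)$ has the letter $(i,u_i,u_j)$, and block $V(v)$ has the letter $(j,v_i,v_j)$. These two letters together determine $i$, $j$, $z_i$ and $z_j$.

For each $c$, form an example $\mathcal A_c$ as in Section 3, from the blocks $U(c,a,0)$ for all $a$ and $V(0,0,b)$ for all $b$. A string with $s$ blocks has length $s(m^2+3)+2\le2m^2s\le n$. All examples have the same $\kappa$. Each $z=(c,a,b)$ names a pair of blocks in example $\mathcal A_c$, and hence a rival $\mathcal B_z$ from Lemma 2.

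For a probe $S$, let $\chi_i(d)$ be $1-1/m$ if $d\in S_i$, and $-1/m$ for any other integer $d$. Define weights

$$\omega_S\bigl((i,d,e),(j,d',e')\bigr):=\frac{\chi_i(d+d')\,\chi_j(e+e')}{m^2}.$$

These have absolute value at most $1/L$, and

$$\omega_S\bigl(U(u),V(v)\bigr)=\frac1{m^2}\Bigl(\sum_i\chi_i(z_i)\Bigr)^2=\frac{(\mathrm{hit}(z,S)-1)^2}{m^2}.\tag{6}$$

This is nonnegative. So by (1), every rival of every example scores at least $\kappa$ under $x(\omega_S,\theta)$. The three parts of the theorem use different values of $\theta$.

**Optimal and Unique-Optimal Alignment.** Let $x_S:=\frac18\,x(\omega_S,-8\delta_0)$. This point lies in the unit box. Each example scores $\kappa/8-\delta_0$ and each rival at least $\kappa/8$, so $x_S\in R(\delta_0)\subseteq\mathcal P$. The function $\phi_z(x):=f_x(\mathcal B_z)-f_x(\mathcal A_c)+\delta_0$ is nonnegative on $R(-\delta_0)\supseteq\mathcal P$. By (6),

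$$\phi_z(x_S)=\frac{(\mathrm{hit}(z,S)-1)^2}{8m^2}+2\delta_0=\frac{(\mathrm{hit}(z,S)-1)^2+\rho}{8m^2}.$$

After multiplication by $8m^2/(1+\rho)$, this matrix satisfies Theorem 1 with $K=m^2$. By Lemma 1 and (5), a formulation of size $r$ has

$$r+1\;\ge\;\frac{kn^2}{32m^6\,16^m}\;\ge\;\frac{kn^2}{2^{9m}},\tag{7}$$

since $32m^6\le2^{5m}$ for $m\ge3$. This proves (a).

**Near-Optimal Alignment.** Under $x(\omega_S,\epsilon\kappa)$ each example scores $(1+\epsilon)\kappa$, and each rival at least $\kappa$. Dividing this vector by $8+\epsilon\kappa$ gives a point $x_S\in N(\epsilon)$. The function $(1+\epsilon)f_x(\mathcal B_z)-f_x(\mathcal A_c)$ is nonnegative on $N(\epsilon)$. Its value at $x_S$ is a fixed positive multiple of $(\mathrm{hit}(z,S)-1)^2$. Theorem 1 again gives (7), which proves (b).

**The Alignment Polytope.** Let $k=1$ and $x_S:=x(\omega_S,0)$. As an affine function of the count vector, $f_{x_S}-\kappa$ is nonnegative on the alignment polytope. Its value at the count vector of $\mathcal B_z$ is (6). Transposition preserves nonnegative rank, so (7) holds once more. This proves (c). □

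## 6 Realignment over a Fixed Alphabet

The cutting-plane algorithm of [13] avoids writing down a formulation, and instead realigns the same strings for many values of $x$. We next ask how much a dynamic program tailored to those strings can save.

**Definition 3 (Recurrence).** A *recurrence* is a finite list of functions of a vector. Each entry is a linear form, a linear combination of earlier entries with nonnegative coefficients, or the minimum of two earlier entries. Its *size* is its number of minima. It *aligns* $A$ and $B$ if its last entry equals their optimal alignment score for every parameter vector $x\ge0$. □

The usual dynamic program [10] is a recurrence of size $O(n^2)$.

**Theorem 3 (Size of Recurrences).** *Fix an integer $t\ge1$. Over an alphabet of $2\binom{2t+4}{4}+10$ letters, and for all large $n$, there are two strings of length at most $n$ for which every recurrence that aligns them has size $\Omega(n^{2-8/(t+4)})$.*

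The proof makes the weight of a block pair an arbitrary quartic polynomial in its indices. It then shows that each minimum accounts for at most one block pair.

**The Strings.** Let $Y:=\{1,\dots,q\}^t\times\{1,\dots,q\}^t$, with points $z=(a,b)$. Let $\Pi$ be the space of polynomials of degree at most 4 in these $2t$ variables. The alphabet $\Gamma$ has a blank and one letter for each monomial of $\Pi$.

Blocks $U(a)$ and $V(b)$ have one segment of length $q^4$ for each monomial $\mu(z)=\mu_1(a)\mu_2(b)$. View this segment as an array with $q^d$ rows and $q^{4-d}$ columns, where $d$ is the degree of $\mu_1$. Block $U(a)$ has the letter $\mu$ in the first $\mu_1(a)$ rows, block $V(b)$ has it in the first $\mu_2(b)$ columns, and all other positions are blank. The two blocks then both have $\mu$ at exactly $\mu(z)$ positions.

Form $A$ and $B$ from all these blocks as in Section 3. Their length is $O(q^{t+4})$, so we can take $q=\Omega(n^{1/(t+4)})$. It suffices to prove that a recurrence aligning them has size at least $|Y|-1=q^{2t}-1$.

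For $\psi\in\Pi$, let $\omega_\psi(\mu,\mu)$ be the coefficient of $\mu$ in $\psi$, and let all other weights on $\Gamma\times\Gamma$ be zero. Then $\omega_\psi(U(a),V(b))=\psi(z)$. For $\psi$ near zero, Lemma 2 applies to $x(\omega_\psi,0)$, which is an affine function of $\psi$. At $\psi=0$ the optimal score is $\kappa$.

**Linearizing the Recurrence.** Substitute $x(\omega_\psi,0)$ into a recurrence that aligns $A$ and $B$. If the operands of a minimum differ at $\psi=0$, replace the minimum by the smaller operand. This changes nothing near zero. Then subtract from every entry its value at zero.

The result is a recurrence in $\psi$ of no greater size. Its last entry $\Phi$ is positively homogeneous, and near zero equals the optimal score minus $\kappa$. By Lemma 2 and homogeneity:

1. $\Phi(\psi)=0$ if $\psi\ge0$ on $Y$.
2. $\Phi(\psi)=\psi(z)$ if $\psi$ is negative at $z\in Y$ and positive on the rest of $Y$.

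Choosing one operand at every minimum turns the last entry into a linear form on $\Pi$, which we call an *outcome*. All operations are monotone, so $\Phi$ is the minimum of its finitely many outcomes. By property 1, every outcome is *admissible*, meaning nonnegative on all $\psi$ that are nonnegative on $Y$.

Let $e_z$ be the evaluation $\psi\mapsto\psi(z)$. Property 2 says $\Phi=e_z$ on an open set, which is nonempty since it contains $\|\cdot-z\|^2-\frac12$. Finitely many proper subspaces cannot cover an open set, so $e_z$ is an outcome for every $z\in Y$. The next lemma therefore completes the proof of Theorem 3.

**Lemma 3 (Eliminating a Minimum).** *If a recurrence on $\Pi$ has size $s$ and only admissible outcomes, then at most $s+1$ of the evaluations $e_z$, $z\in Y$, are outcomes.*

*Proof.* We use induction on $s$. When $s=0$ there is one outcome. Otherwise the first minimum has linear forms $u$ and $u'$ as its operands. Let $Y_1$ be the set of $z$ for which $e_z$ is an outcome, but only when $u$ is chosen. Define $Y_2$ likewise for $u'$. These sets are disjoint. If either has at most one element, we can replace the minimum by an operand, lose at most one evaluation, and apply induction.

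Suppose instead that $z_1,z_2\in Y_1$ and $z_3,z_4\in Y_2$ are distinct, and put $\Delta:=u'-u$. For $z\in Y_1$, take choices with outcome $e_z$ and switch only the first minimum. The new outcome is $e_z+c\Delta$ for some $c\ge0$. It differs from $e_z$, so $c>0$ and $\Delta\ne0$. Admissibility now gives $\Delta(\psi)\ge0$ whenever $\psi$ is nonnegative on $Y$ and vanishes at a point of $Y_1$. Symmetrically, $\Delta(\psi)\le0$ whenever $\psi$ is nonnegative on $Y$ and vanishes at a point of $Y_2$.

The polynomial $\psi_0:=\|\cdot-z_1\|^2\,\|\cdot-z_3\|^2$ lies in $\Pi$, vanishes at $z_1$ and $z_3$, and is positive elsewhere. Let $\psi\in\Pi$ be any polynomial that vanishes at $z_1$ and $z_3$. For small $\xi>0$, both $\psi_0+\xi\psi$ and $\psi_0-\xi\psi$ are nonnegative on $Y$, so $\Delta$ is zero on both. Thus $\Delta(\psi)=0$, and it follows that $\Delta$ lies in the span of $e_{z_1}$ and $e_{z_3}$. In the same way it lies in the span of $e_{z_2}$ and $e_{z_4}$.

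These four evaluations are linearly independent, since a product of three affine functions can vanish at any three of the points and not at the fourth. Hence $\Delta=0$, a contradiction. □

## 7 Conclusion

For a polynomial number of examples, the dynamic programming table gives an essentially smallest linear program for inverse alignment in the worst case. Its exponent cannot be improved over logarithmic alphabets, and its size is optimal within a constant factor over $O(n^\eta)$ letters. For min-plus recurrences, no exponent below 2 works for all fixed alphabets.

These bounds concern programs that describe the whole feasible region, and recurrences that are valid for all scores. They do not bound the number of cuts needed for one objective, or the running time of arbitrary algorithms, and they do not settle the 20-letter protein model.

Several questions remain. Does the protein model, or any model with a *fixed* alphabet, require formulations of superlinear size? Are there subquadratic formulations that contain $R(0)$ and are contained in $N(\epsilon)$ for a small *constant* $\epsilon$? Can *semidefinite* programs describe the feasible region more compactly than linear ones?

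## References

1. Backurs, A. and P. Indyk. "Edit distance cannot be computed in strongly subquadratic time (unless SETH is false)." *SIAM Journal on Computing* 47:3, 1087–1097, 2018.
2. Barak, B., M. Braverman, X. Chen and A. Rao. "How to compress interactive communication." *SIAM Journal on Computing* 42:3, 1327–1363, 2013.
3. Braun, G., S. Fiorini, S. Pokutta and D. Steurer. "Approximation limits of linear programs (beyond hierarchies)." *Mathematics of Operations Research* 40:3, 756–772, 2015.
4. Braun, G. and S. Pokutta. "Common information and unique disjointness." *Algorithmica* 76, 597–629, 2016.
5. Braverman, M. and A. Moitra. "An information complexity approach to extended formulations." Proceedings of the 45th ACM *Symposium on Theory of Computing*, 161–170, 2013.
6. Elizalde, S. and K. Woods. "Bounds on the number of inference functions of a graphical model." *Statistica Sinica* 17, 1395–1415, 2007.
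7. Eppstein, D. "Setting parameters by example." *SIAM Journal on Computing* 32:3, 643–653, 2003.
8. Fiorini, S., S. Massar, S. Pokutta, H.R. Tiwary and R. de Wolf. "Exponential lower bounds for polytopes in combinatorial optimization." *Journal of the ACM* 62:2, 2015.
9. Gajarský, J., P. Hliněný and H.R. Tiwary. "Parameterized extension complexity of independent set and related problems." *Discrete Applied Mathematics* 248, 56–67, 2018.
10. Gotoh, O. "An improved algorithm for matching biological sequences." *Journal of Molecular Biology* 162, 705–708, 1982.
11. Jukna, S. "Tropical complexity, Sidon sets, and dynamic programming." *SIAM Journal on Discrete Mathematics* 30:4, 2064–2085, 2016.
12. Kaibel, V. and S. Weltge. "A short proof that the extension complexity of the correlation polytope grows exponentially." *Discrete and Computational Geometry* 53, 397–401, 2015.
13. Kececioglu, J. and E. Kim. "Simple and fast inverse alignment." Proceedings of the 10th Conference on *Research in Computational Molecular Biology*, 441–455, 2006.
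14. Kitaoka, A. "Explicit iteration complexity of exact data-driven inverse optimization for integer linear programs." arXiv:2607.22263, 2026.
15. Kwan, M., L. Sauermann and Y. Zhao. "Extension complexity of low-dimensional polytopes." *Transactions of the American Mathematical Society* 375, 4209–4250, 2022.
16. Martin, R.K. "Using separation algorithms to generate mixed integer model reformulations." *Operations Research Letters* 10, 119–128, 1991.
17. Pachter, L. and B. Sturmfels. "Parametric inference for biological sequence analysis." *Proceedings of the National Academy of Sciences USA* 101:46, 16138–16143, 2004.
18. Pătraşcu, M. "Unifying the landscape of cell-probe lower bounds." *SIAM Journal on Computing* 40:3, 827–847, 2011.
19. Schnorr, C.P. "A lower bound on the number of additions in monotone computations." *Theoretical Computer Science* 2, 305–315, 1976.
20. Valerdi, J.L. "On minimal depth in neural networks." arXiv:2402.15315, 2024.
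21. Vinzant, C. "Lower bounds for optimal alignments of binary sequences." *Discrete Applied Mathematics* 157, 3341–3346, 2009.
22. Wong, C.K. and A.K. Chandra. "Bounds for the string editing problem." *Journal of the ACM* 23:1, 13–16, 1976.
23. Yannakakis, M. "Expressing combinatorial optimization problems by linear programs." *Journal of Computer and System Sciences* 43, 441–466, 1991.
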